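# The Exact Convergence Rate of Blind KLT Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Davila's blind algorithm tracks an $r$-dimensional Karhunen-Loève subspace of $\mathbb R^N$ from $r+1$ numbers per frame. We analyze it for independent, unquantized Gaussian frames with a rank-$r$ correlation matrix and $N-r\ge2$. Its behavior is governed by an exponent $\chi$ that depends on $N$, $r$ and the forgetting factor $\gamma$, but not on the eigenvalues. If $\chi>0$, the error tends to zero almost surely from every incorrect initial subspace, at the exact exponential rate $\chi$. If $\chi<0$, it almost surely does not tend to zero. We bound $\chi$ and compute its limit for large $N$ and then large $r$. In this limit its sign changes at $\gamma=e^{-2/r}$. Under an explicit restriction on the eigenvalue spread, we also find the large-$N$ learning curve of every mode from an uninformative start, and the exact speedup given by a freshly drawn codebook.

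## 1 Introduction

A coder based on the Karhunen-Loève Transform (KLT) must keep the receiver informed of a basis that depends on the signal. Davila [1] proposed that sender and receiver both learn this basis from the $r$ transform coefficients and one further coefficient, taken along a shared random direction. The update is the truncated eigendecomposition used in subspace averaging and the incremental SVD [2, 3].

The main conclusion of [1], in its equation (12) and Theorem 3, is that each error mode shrinks by the factor $1-1/(N-r)$ per frame. That calculation measures the gain from adding the search direction. It does not include the loss from then discarding a direction, so it does not establish convergence of the iterates.

Later work treats other updates. Ongie, Hong, Zhang and Balzano [4] combine measurements of the same kind with the GROUSE update and give upper bounds for noiseless data. For GROUSE with white coefficients, Zhang and Balzano [5] prove global convergence on full data and expected one-step improvement on compressed data. Saad-Falcon, Ancelin and Romberg [6] prove global convergence of a compressed Oja iteration for $r=1$, with an $O(1/n)$ bound that allows noise. Wang, Eldar and Lu [7] derive differential equation limits and phase transitions for trackers that see a fixed fraction of the entries. Zero overlap with the signal is a fixed point of their equations. To our knowledge, no earlier result gives an exact global rate for a rank-$r$ tracker with $r+1$ measurements.

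We assume independent, unquantized Gaussian frames of rank $r\le N-2$ and prove the following.

* The algorithm of [1] converges globally if a Lyapunov exponent $\chi$ is positive, and fails if it is negative. The rate is exactly $\chi$, however ill-conditioned the signal is (Theorem 1).
* When $r(1-\gamma)$ is small, $\chi$ is close to $2(1-\gamma)/(N-r)$, uniformly in $N$ and $r$. For $\gamma=e^{-\tau/r}$, the product $r(N-r)\chi$ tends to $(2-\tau)(1-e^{-\tau})$ as $N\to\infty$ and then $r\to\infty$ (Theorem 2).
* If the eigenvalues satisfy condition (12) below, then for large $N$ every mode follows an explicit curve from an uninformative start, with no delay on the time scale $N$ (Theorem 3).
* In the setting of Theorem 3, a fresh $M$-word codebook speeds up these curves by an explicit factor, asymptotic to $2\log M$ (Theorem 4).

## 2 Tracking the KLT Subspace

Put $p=N-r\ge2$ and fix $0<\gamma<1$. Let the correlation matrix have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and corresponding eigenvectors $q_k$. The frames are
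$$x_n=Vs_n,\qquad V=[\sqrt{\lambda_1}q_1\ \cdots\ \sqrt{\lambda_r}q_r],\qquad \Lambda=V^TV .$$
The vectors $s_n\sim\mathcal N(0,I_r)$ and the search directions $v_n\sim\mathcal N(0,I_N)$ are all independent. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

The state consists of the projection $P_n$ onto the estimated basis $\hat Q_n$ and the matrix $S_n=\hat Q_n\hat\Lambda_n\hat Q_n^T$. Initially $P_0$ is any rank-$r$ projection, and $S_0\succeq0$ is any matrix supported on its range. In orthonormal coordinates, algorithm AKLT1 of [1] is as follows.

1. Let $b_n$ be the unit vector along $(I-P_{n-1})v_n$, and put $\bar P_n=P_{n-1}+b_nb_n^T$.
2. Form $T_n=\gamma S_{n-1}+\bar P_nx_nx_n^T\bar P_n$. Let $\mu_n$ be its smallest eigenvalue on the range of $\bar P_n$, with unit eigenvector $u_n$ and $u_n^Tb_n\ge0$. Ties are broken by any measurable rule.
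3. Set $P_n=\bar P_n-u_nu_n^T$ and $S_n=T_n-\mu_nu_nu_n^T$.

Define $W_n=V^TP_nV$ and $\Omega_n=\Lambda-W_n$. The error modes and the mean squared reconstruction error are
$$\epsilon^k(n)=(\Omega_n)_{kk},\qquad \epsilon(n)=\operatorname{tr}\Omega_n .$$

Let $J_0$ be an orthonormal basis of $\ker P_0$, and put $\beta_n=J_{n-1}^Tb_n$ and $J_n=J_{n-1}+(u_n-b_n)\beta_n^T$. Then $J_n$ is an orthonormal basis of $\ker P_n$. The $\beta_n$ are independent, uniform on the unit sphere of $\mathbb R^p$, and independent of the frames. With $E_n=J_n^TV$, $c_n=V^Tb_n=E_{n-1}^T\beta_n$ and $d_n=V^Tu_n$, we have
$$E_n=E_{n-1}+\beta_n(d_n-c_n)^T,\qquad \Omega_n=E_n^TE_n=\Omega_{n-1}-c_nc_n^T+d_nd_n^T. \tag{1}$$
The conditional mean of $c_nc_n^T$ is $\Omega_{n-1}/p$, which is the gain computed in [1]. Our task is to control $d_n$. Testing $T_n$ on $b_n$ gives
$$\mu_n\le(c_n^Ts_n)^2. \tag{2}$$

Extend the sequence $s_n$ to negative times, let $\mathcal F_n$ be the history up to time $n$, and put
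$$\Gamma_n=\sum_{j\ge0}\gamma^js_{n-j}s_{n-j}^T,\qquad w_n=\Gamma_n^{-1}s_n,\qquad G_n=2+|s_n|+\|\Gamma_{n-1}\|+\|\Gamma_{n-1}^{-1}\| .$$
An $r\times m$ standard Gaussian matrix $Y$ with $m\ge r+4$ satisfies [8, Proposition 10.4]
$$\Pr\Big\{\|(YY^T)^{-1}\|^{1/2}\ge \frac{e\sqrt m}{m-r+1}\,t\Big\}\le t^{-(m-r+1)},\qquad t\ge1. \tag{3}$$
Since $\Gamma_n\succeq\gamma^mYY^T$, where $Y$ holds the last $m$ samples, all moments of $G_n$ are finite.

**Restarts.** We shall condition on a time, relabeled $0$, at which $\Gamma_0$ lies in $\mathcal K_B=\{B^{-1}I\preceq\Gamma\preceq BI\}$. Let $\Gamma'_n$ be a stationary copy with the same $s_1,s_2,\dots$ and an independent past, and mark quantities built from it by primes. Then $\Gamma_n-\Gamma_n'=\gamma^n(\Gamma_0-\Gamma_0')$. Each of $\Gamma_n,\Gamma_n'$ is also at most $B(\|\Gamma_0'\|+\|\Gamma_0'^{-1}\|)$ times the other. Hence
$$G_n\le \bar G_n,\qquad |w_n-w_n'|\le\gamma^n\bar G_n, \tag{4}$$
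where $\bar G_n$ does not depend on $\Gamma_0\in\mathcal K_B$ and has every moment bounded in $n$. In particular, $\sup_n\bar G_n/n<\infty$ almost surely.

**Regular runs.** Call $\ell\ge r$ consecutive samples *regular* if they cycle through the coordinate vectors of $\mathbb R^r$, each with error at most $1/(10\sqrt r)$. After such a run,
$$\tfrac12\gamma^rI\preceq\Gamma_\ell\preceq\big(\gamma^\ell\|\Gamma_0\|+2/(1-\gamma)\big)I .$$
Thus $\Gamma_\ell\in\mathcal K_{B_0}$ as soon as $\gamma^\ell\|\Gamma_0\|\le1$, where $B_0=\max\{2\gamma^{-r},1+2/(1-\gamma)\}$.

Unless otherwise stated, $C$ denotes a constant depending only on $r$ and $\gamma$.

## 3 Algorithm Convergence

We first compare the stored matrix with the uncompressed sample correlation. Let
$$Z_n=\max\big\{\,\big|\,|S_n^{1/2}y|-|\Gamma_n^{1/2}V^Ty|\,\big| : P_ny=y,\ |y|=1\big\}.$$

**Lemma 1:** At every step,
$$Z_n\le\sqrt\gamma\,\big(Z_{n-1}+\|\Gamma_{n-1}\|^{1/2}|c_n|\big). \tag{5}$$
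If $W_{n-1}\succ0$, put $\zeta_n=(Z_{n-1}+|c_n|)\|W_{n-1}^{-1}\|^{1/2}$. There is a constant $C$ such that $CG_n^9\zeta_n\le1$ implies
$$|d_n-c_n+(c_n^Ts_n)w_n|\le CG_n^9\zeta_n|c_n|. \tag{6}$$

**Proof:** For a unit vector $y$ in the range of $P_n$,
$$y^TS_ny=\gamma|S_{n-1}^{1/2}P_{n-1}y|^2+(x_n^Ty)^2,\qquad |\Gamma_n^{1/2}V^Ty|^2=\gamma|\Gamma_{n-1}^{1/2}V^Ty|^2+(x_n^Ty)^2 .$$
Since $V^Ty=V^TP_{n-1}y+(b_n^Ty)c_n$, the triangle inequality gives (5).

For (6) we drop the indices, with $P,S,W,\Gamma$ referring to time $n-1$. The columns of $PV$ form a basis of the range of $P$, so $S=PVLV^TP$ for some $L\succeq0$. Apply the definition of $Z$ to $y=PVW^{-1}a$. It gives $\big||L^{1/2}a|-|\Gamma^{1/2}a|\big|\le\zeta|a|$ for every $a$. Therefore $\|L-\Gamma\|\le3G\zeta$ and $L\succeq I/(2G)$.

By (2), $\mu\|W^{-1}\|\le G^2\zeta^2$. If $u$ were in the range of $P$, this quantity would be at least $\gamma/(2G)$, which is impossible for $C$ large. So for some $f\in\mathbb R^r$,
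$$u=\sqrt\nu\,(b-PVW^{-1}f),\qquad \nu=(1+f^TW^{-1}f)^{-1},\qquad d=\sqrt\nu\,(c-f).$$
Applying $P$ to $Tu=\mu u$ gives
$$(\gamma L+ss^T-\mu W^{-1})f=(c^Ts)s .$$
The matrix on the left is within $4G^2\zeta$ of $\Gamma_n$, and $\|\Gamma_n^{-1}\|\le G/\gamma$. Hence $|f-(c^Ts)w|\le CG^6\zeta|c|$, $|f|\le CG^3|c|$ and $1-\sqrt\nu\le CG^6\zeta^2$. These three bounds give (6). Q.E.D.

Define linear maps on $\mathbb R^{p\times r}$ by
$$\mathcal A_nE=E-\beta_n\beta_n^TEs_nw_n^T .$$
By (1), the left side of (6) equals $|E_n-\mathcal A_nE_{n-1}|$. The map $\mathcal A_n$ is a rank-one perturbation of the identity, with
$$\det\mathcal A_n=1-s_n^Tw_n=\frac1{1+s_n^T(\gamma\Gamma_{n-1})^{-1}s_n}=\frac{\gamma^r\det\Gamma_{n-1}}{\det\Gamma_n}. \tag{7}$$
The sequence is stationary and ergodic, and $\|\mathcal A_n^{\pm1}\|\le CG_n^6$. By the Furstenberg-Kesten theorem [9], the finite constant
$$\chi=\chi(N,r,\gamma)=-\lim_{n\to\infty}\frac2n\log\|\mathcal A_n\cdots\mathcal A_1\|$$
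exists as an almost sure and $L^1$ limit. Its definition does not involve the $\lambda_k$.

The next lemma shows that no initial error decays faster than this. It is an irreducibility argument in the spirit of Furstenberg and Kifer [10], adapted to dependent matrices.

**Lemma 2:** For $\delta>0$, let
$$\pi_\ell(\Gamma_0)=\sup_{|E|=1}\Pr\{|\mathcal A_\ell\cdots\mathcal A_1E|^2\le e^{-(\chi+\delta)\ell}\mid\Gamma_0\}.$$
Then $\mathbb E\pi_\ell(\Gamma_0)\to0$ as $\ell\to\infty$.

**Proof:** The vector $w_j$ is parallel to $\Gamma_{j-1}^{-1}s_j$. Hence, almost surely, any $r$ consecutive $s_j$ are linearly independent, so are any $r$ consecutive $w_j$, and $w_j^Ts_{j+1}\ne0$. Condition on such a sequence of samples.

For $E\neq0$, let $\mathcal V_j$ be the span of the matrices $\mathcal A_j\cdots\mathcal A_1E$ as $\beta_1,\dots,\beta_j$ vary. Take $F\in\mathcal V_{j-1}$. Choosing $\beta_j\perp Fs_j$ shows that $F\in\mathcal V_j$. Therefore $\beta\beta^TFs_jw_j^T\in\mathcal V_j$ for every $\beta$. If $Fs_j\ne0$, it follows that $\mathcal V_j$ contains $yw_j^T$ for all $y\in\mathbb R^p$. This occurs for some $j\le r$ with $F=E$. It then occurs at every later step, because $w_j^Ts_{j+1}\neq0$. Thus $\mathcal V_{2r}=\mathbb R^{p\times r}$.

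For unit $\Phi$ and $E$, the polynomial $\langle\Phi,\mathcal A_{2r}\cdots\mathcal A_1E\rangle$ is therefore not identically zero on the product of spheres, and its zero set is null. By compactness of the set of pairs $(\Phi,E)$,
$$\psi(t):=\sup_{\Phi,E}\Pr_\beta\{|\langle\Phi,\mathcal A_{2r}\cdots\mathcal A_1E\rangle|\le t\}\to0\qquad(t\to0).$$
Given the samples, $\mathcal B=\mathcal A_\ell\cdots\mathcal A_{2r+1}$ is independent of $\beta_1,\dots,\beta_{2r}$. Taking $\Phi$ to be its top right singular vector, we obtain
$$\mathbb E\pi_\ell\le\Pr\{\|\mathcal B\|^2\le e^{-(\chi+\delta/2)\ell}\}+\mathbb E\psi(e^{-\delta\ell/4})\to0 .$$
Q.E.D.

**Theorem 1:** In the model of Section 2, take any positive eigenvalues and any initial state with $\epsilon(0)>0$.

(a) If $\chi>0$, then $\frac1n\log\epsilon(n)\to-\chi$ almost surely.

(b) If $\chi<0$, then $\Pr\{\epsilon(n)\to0\}=0$.

**Proof:** *Step 1: local convergence.* Let $\chi>0$, $0<\delta<\chi/4$ and $\omega=\chi/2-2\delta$. We claim that there is $\theta>0$ with the following property. If $\Gamma_0\in\mathcal K_{B_0}$ and $|E_0|+Z_0\le\theta$, then $|E_n|=O(e^{-\omega n})$ with probability at least $1/2$.

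Choose $\ell$ and then $\eta>0$ so that $\mathbb E\log(\|\mathcal A'_\ell\cdots\mathcal A'_1\|+\eta)\le-(\chi/2-\delta)\ell$. Fix $g$ with $0<2g<\min\{\omega,\frac12\log(1/\gamma)\}$. Below, $K_0,K_1,K_2$ are almost surely finite and do not depend on the initial state. By (4), we can choose $K_0$ with $\|\mathcal A_i-\mathcal A_i'\|\le(K_0-1)e^{-gi}$ for all $i$.

There is $K_1$ such that
$$|E_i-\mathcal A_i'E_{i-1}|\le K_0e^{-gi}|E_{i-1}|\ \ (i\le n)\quad\Longrightarrow\quad |E_n|\le K_1e^{-\omega n}|E_0|. \tag{8}$$
Indeed, $\|\mathcal A_i'\|$ grows at most polynomially. So in all but finitely many blocks of length $\ell$, the perturbations add at most $\eta$ to the norm of the block product. The ergodic theorem then gives (8).

Suppose the premise of (8) holds up to time $n-1$. Then (5) gives $Z_{n-1}+|c_n|\le K_2\theta e^{-2gn}$. If $\theta$ is below a positive random threshold that does not depend on $n$, then $W_{n-1}\succeq\lambda_rI/2$ and $CG_n^9\zeta_n\le e^{-gn}$. By Lemma 1, the premise holds at time $n$. The claim follows by taking $\theta$ below the median of the threshold.

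*Step 2: reaching the local region.* We have $\operatorname{tr}S_n\le\operatorname{tr}S_0+\lambda_1\operatorname{tr}\Gamma_n$. So there is a constant $D$ for which, almost surely, $\operatorname{tr}S_n+\operatorname{tr}\Gamma_n\le D$ infinitely often. Relabel such a time as $0$.

For new parameters $\ell$ and $\eta\le1$, consider the event that $s_1,\dots,s_\ell$ are regular and $|x_i-\bar P_ix_i|\le\eta$ for $i\le\ell$. The second condition holds whenever $\beta_i$ lies in a cap of fixed size about the direction of $E_{i-1}s_i$. The event therefore has conditional probability at least some $q>0$, whatever the state.

Let $\Pi$ project onto $\ker V^T$. On this event, $\operatorname{tr}\Pi S_i\le\operatorname{tr}\Pi T_i\le\gamma\operatorname{tr}\Pi S_{i-1}+\eta^2$. The range of $\bar P_i$ has dimension $r+1$, so it contains a unit vector of $\ker V^T$. Hence $\mu_i\le\operatorname{tr}\Pi T_i\le\gamma^iD+\eta^2/(1-\gamma)$. From
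$$S_\ell=\gamma^\ell S_0+\sum_{i=1}^\ell\gamma^{\ell-i}\big(\bar P_ix_ix_i^T\bar P_i-\mu_iu_iu_i^T\big)$$
we obtain $\Delta:=\|S_\ell-V\Gamma_\ell V^T\|=O(\ell\gamma^\ell+\eta)$.

For large $\ell$ we have $\Gamma_\ell\in\mathcal K_{B_0}$. Also $Z_\ell\le\sqrt\Delta$, and $|E_\ell|^2\le rB_0\Delta$ because $S_\ell J_\ell=0$. So Step 1 applies at time $\ell$ when $\ell$ is large and $\eta$ is small. The event $\{|E_n|=O(e^{-\omega n})\}$ thus has conditional probability at least $q/2$ infinitely often. By Lévy's zero-one law it has probability one. Letting $\delta\to0$ gives $\limsup\frac1n\log\epsilon(n)\le-\chi$.

*Step 3: the lower bound.* Now let $\chi$ have any sign. We show that
$$\liminf\tfrac1n\log\epsilon(n)\ge-\chi\quad\text{almost surely on }\{\epsilon(n)\to0\}. \tag{9}$$
This completes (a) and proves (b).

By (1), $\epsilon(n)\ge(1-\varphi_n)\epsilon(n-1)$, where $\varphi_n=|c_n|^2/\epsilon(n-1)$. Given the past, $\varphi_n$ is a convex combination of the squared coordinates of $\beta_n$ in some orthonormal basis. Each of these has the law $\mathrm{Beta}(\frac12,\frac{p-1}2)$. By Jensen's inequality,
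$$\mathbb E[\log^2(1-\varphi_n)\mid\mathcal F_{n-1}]\le C_0, \tag{10}$$
where $C_0$ is an absolute constant since $p\ge2$. In particular, almost surely $\epsilon(n)>0$ for all $n$, and $\log(1-\varphi_n)=o(n)$.

Fix $0<\delta<1$. By Lemma 2, choose $\ell$ and $B$ so that $\mathcal G=\{\Gamma\in\mathcal K_B:\pi_\ell(\Gamma)\le\delta\}$ has stationary probability at least $1-\delta$. Call block $j$ *good* if $\Gamma_{j\ell}\in\mathcal G$ and $|E_{j\ell}|+Z_{j\ell}\le\theta$, and put
$$D_j=\Big(-(\chi+2\delta)\ell-\log\frac{\epsilon((j+1)\ell)}{\epsilon(j\ell)}\Big)_+ .$$
In a good block, all the $G_i$ lie below a fixed constant with conditional probability at least $1-\delta$. In that case Lemma 1 shows that the true and linear evolutions over the block differ by $o(1)|E_{j\ell}|$ as $\theta\to0$. So for small $\theta$, we have $\Pr\{D_j>0\mid\mathcal F_{j\ell}\}\le2\delta$ on good blocks.

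By (10), $\mathbb E[D_j^2\mid\mathcal F_{j\ell}]\le C_1\ell^2$ on all blocks, with $C_1$ depending only on $\chi$. The conditional mean of $D_j/\ell$ is therefore at most $\sqrt{2\delta C_1}$ on good blocks and at most $\sqrt{C_1}$ on the others.

On $\{\epsilon(n)\to0\}$, inequality (5) and the ergodic theorem show that the averages of $Z_n$ tend to zero. Good blocks then have lower density at least $1-\delta$. The martingale strong law gives
$$\liminf_j\frac{\log\epsilon(j\ell)}{j\ell}\ge-\chi-2\delta-\sqrt{2\delta C_1}-\delta\sqrt{C_1}.$$
Intermediate times are covered by $\log(1-\varphi_n)=o(n)$. Letting $\delta\to0$ proves (9). Q.E.D.

## 4 Convergence Speed and the Forgetting Factor

To evaluate $\chi$, define
$$H(\Gamma)=\mathbb E\big[s_1w_1^T+w_1s_1^T-|w_1|^2s_1s_1^T\mid\Gamma_0=\Gamma\big],$$
$$h=\mathbb E\lambda_{\min}(H(\Gamma_0)),\qquad \rho=\frac1r\,\mathbb E\big[2s_1^Tw_1-|s_1|^2|w_1|^2\big].$$
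These depend only on $r$ and $\gamma$. Rotation invariance gives $\mathbb EH(\Gamma_0)=\rho I$, so $h\le\rho$.

**Theorem 2:**

(a) For all $N-r\ge2$,
$$\frac h{N-r}\le\chi\le\frac{2\log(1/\gamma)}{N-r}.$$
There is an absolute constant $C_*$ such that $h\ge2(1-\gamma)\big(1-C_*\sqrt{r(1-\gamma)}\big)$ whenever $r(1-\gamma)\le1/10$.

(b) For fixed $r$ and $\gamma$, $(N-r)\chi\to\rho$ as $N\to\infty$. Moreover, $\rho\le1/r$.

(c) If $\gamma=e^{-\tau/r}$ with $\tau>0$ fixed, then $r\rho\to(2-\tau)(1-e^{-\tau})$ as $r\to\infty$.

(d) For each fixed $r\ge2$, $\rho\to-\infty$ as $\gamma\to0$.

**Proof:** Fix $|F_0|=1$ and let $F_n=\mathcal A_nF_{n-1}$. By Lemma 2, $\frac1n\log|F_n|^2\to-\chi$ in probability. The convergence also holds in mean, since these variables are dominated by averages of a stationary integrable sequence.

Write $|F_n|^2=(1+\xi_n)|F_{n-1}|^2$, $\hat\Omega_n=F_n^TF_n/|F_n|^2$ and $\hat c_n=F_{n-1}^T\beta_n/|F_{n-1}|$. Then
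$$\xi_n=-2(\hat c_n^Ts_n)(\hat c_n^Tw_n)+(\hat c_n^Ts_n)^2|w_n|^2,\qquad \mathbb E[\xi_n\mid\mathcal F_{n-1}]=-\frac1p\operatorname{tr}\hat\Omega_{n-1}H(\Gamma_{n-1}). \tag{11}$$
Below we use $s=s_1$, $A=(\gamma\Gamma_0)^{-1}$ and $t=s^TAs$, so that $w_1=As/(1+t)$.

(a) The bound $\chi\ge h/p$ follows from (11) and $\log(1+\xi)\le\xi$. The upper bound follows from (7), because
$$\|\mathcal A_n\cdots\mathcal A_1\|^{pr}\ge\det(\mathcal A_n\cdots\mathcal A_1)=\gamma^{rn}\det\Gamma_0/\det\Gamma_n .$$

For a unit vector $y$ we have $\mathbb E(y^Ts)^2|s|^2=r+2$. Together with $0\le1-(1+t)^{-1}\le\|A\||s|^2$ and the Cauchy-Schwarz inequality, this gives
$$y^TH(\Gamma_0)y\ge2y^TAy-3(r+2)\|A\|^2 .$$
Put $\alpha=1-\gamma$. Inequality (3) with $m=\lceil1/\alpha\rceil$ gives $\mathbb E\|A\|^2=O(\alpha^2)$, with an absolute constant.

For a standard Gaussian matrix $Y$ with $r$ rows and a fixed matrix $D$, we have $\mathbb E\|YD\|\le|D|+\sqrt r\|D\|$ [8, Proposition 10.1]. Hence $\mathbb E\|\Gamma_0\|^{1/2}\le\alpha^{-1/2}+\sqrt r$. The variance of $\|\Gamma_0\|^{1/2}$ is at most $1$ by the Gaussian Poincaré inequality. Therefore
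$$\mathbb E\lambda_{\min}(A)\ge\frac1{\mathbb E\|\Gamma_0\|}\ge\frac{\alpha}{(1+\sqrt{r\alpha})^2+\alpha},$$
and the bound on $h$ follows.

(b) We have $|\xi_n|\le CG_n^6|\hat c_n|^2$, $\xi_n\ge-|\hat c_n|^2$, and $\mathbb E|\hat c_n|^{2j}=O(p^{-j})$ for every $j$. When $|\hat c_n|^2\le1/2$, use $|\log(1+\xi_n)-\xi_n|\le\xi_n^2$. On the complementary event, which has probability $O(p^{-4})$, use the bound (10) for $|\hat c_n|^2$ and Cauchy-Schwarz. This gives $\mathbb E\log(1+\xi_n)=\mathbb E\xi_n+O(p^{-2})$, uniformly in $n$.

One step changes $\hat\Omega_n$ by at most $CG_n^6|\hat c_n|^2$. Thus $\hat\Omega_{n-1}-\hat\Omega_{n-1-\ell}$ is $O(\ell/p)$ in $L^2$. For $n>\ell$, (11) now gives
$$|p\,\mathbb E\xi_n+\rho|\le C\ell/p+\mathbb E\big\|\mathbb E[H(\Gamma_0)\mid s_i,\ i\le-\ell]-\rho I\big\| .$$
The last term tends to zero as $\ell\to\infty$, by backward martingale convergence and Kolmogorov's zero-one law. Average over $n$, let $p\to\infty$, and then let $\ell\to\infty$. Finally, $\rho\le1/r$ because $2s^Tw-|s|^2|w|^2\le2s^Tw-(s^Tw)^2\le1$.

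(c) Stationarity of $\log\det\Gamma_n$ and of $\operatorname{tr}\Gamma_n^{-1}$, with (7) and the Sherman-Morrison formula, gives
$$\mathbb E\log(1+t)=\tau,\qquad \mathbb E\frac{s^TA^2s}{1+t}=(1-\gamma)\,\mathbb E\operatorname{tr}A .$$
By (3) with $m=2r$, each fixed moment of $r\|A\|$ is bounded for large $r$. This remains true if any one term is deleted from $\Gamma_0$. Deleting the term $\gamma^js_{-j}s_{-j}^T$ therefore changes $\operatorname{tr}A$ by $O(\gamma^j/r)$ in $L^2$. The Efron-Stein inequality gives $\operatorname{Var}\operatorname{tr}A=O(1/r)$. Also, $\mathbb E(t-\operatorname{tr}A)^2=2\mathbb E\operatorname{tr}A^2=O(1/r)$.

So $t-\mathbb E\operatorname{tr}A\to0$ in $L^2$, and the first identity forces $\mathbb E\operatorname{tr}A\to e^\tau-1$. Hence $\mathbb Es^Tw_1=\mathbb E[t/(1+t)]\to1-e^{-\tau}$. Since $rs^TA^2s$ is bounded in $L^2$, the second identity gives
$$\mathbb E|s|^2|w_1|^2=\mathbb E\Big[\frac{|s|^2}{r(1+t)}\cdot\frac{rs^TA^2s}{1+t}\Big]\to e^{-\tau}\cdot\tau(e^\tau-1)=\tau(1-e^{-\tau}).$$
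This proves (c).

(d) Let $Y=[s_1\ s_0\ \cdots\ s_{2-r}]$ and $D=\operatorname{diag}(1,\gamma,\dots,\gamma^{r-1})$. Almost surely $\Gamma_1=Y(D+O(\gamma^r))Y^T$ as $\gamma\to0$, so $w_1\to Y^{-T}e_1$. The norm of this limit is $1/|y^Ts_1|$, where $y$ is a unit normal to the other columns of $Y$. For $r\ge2$ we have $\mathbb E[|s_1|^2/(y^Ts_1)^2]=\infty$. Fatou's lemma and $s_1^Tw_1\le1$ finish the proof. Q.E.D.

Theorems 1 and 2 have three consequences.

* A choice $1-\gamma=c/r$, with $c$ a small absolute constant, gives global convergence with an exponent of order $1/(r(N-r))$ for every $N\ge r+2$ and every spectrum.
* The factor $1-1/(N-r)$ is not attained for any $\gamma>e^{-1/2}$.
* For every $r\ge2$, the algorithm fails almost surely if $\gamma$ is small enough and $N$ is then large enough.

The limit in (c) is largest at $\tau\approx0.79$, where it is about $0.66$. It is negative for $\tau>2$.

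## 5 Learning Curves

Theorem 1 does not say how long the initial transient lasts. We now describe it for large $N$. Let
$$\kappa=\mathbb E[(e_1^Ts_1)^2(e_2^Tw_1)^2]\quad(\kappa=0\text{ if }r=1),\qquad \rho'=\rho+r\kappa,\qquad \bar\lambda=\operatorname{tr}\Lambda/r .$$
We assume
$$\rho'\lambda_r>\kappa\operatorname{tr}\Lambda. \tag{12}$$
This implies $\rho>0$, and is equivalent to it when the eigenvalues are equal. For any spectrum it holds once $1-\gamma\le c\lambda_r/\operatorname{tr}\Lambda$, with $c$ a small absolute constant. Indeed, the proof of Theorem 2(a) then gives $\rho\ge1-\gamma$ and $\kappa\le3\mathbb E\|A\|^2=O((1-\gamma)^2)$.

At an uninformative start $W_n$ is nearly singular, so (6) is unavailable. The next lemma shows that the algorithm leaves this region. Given $B\ge B_0$, call time $n$ *calm* if $\Gamma_n\in\mathcal K_B$ and $Z_n\le B/\sqrt p$. In this section constants may also depend on $\Lambda$ and $B$, but never on $p$.

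**Lemma 3:** For every $K\ge1$ there are $\ell_0$ and $q>0$ such that the following holds for all large $p$. From any calm time at which $\|W\|\le\lambda_r/4$, with conditional probability at least $q$, a calm time with $pW\succeq KI$ occurs within $\ell_0$ steps.

**Proof:** Relabel the calm time as $0$. Suppose $\lambda_{\min}(pW_0)\le K$, with unit eigenvector $a$. For a large constant $K'$, define a *round* of $\ell+1$ steps as follows.

* In the first step, $|s_1-a|\le1/10$ and $|\sqrt p\,c_1-\sqrt{K'}a|\le1$.
* In the other $\ell$ steps, the samples are regular and $\sqrt p\,|c_j|\le\gamma^\ell/\ell$.

By (5), we can take $\ell=O(\log K')$ so that the round ends at a calm time. During a bounded number of rounds, (1) gives $\Omega\succeq\lambda_rI/2$ for large $p$. The conditional law of $\sqrt p\,c_j$ approaches $\mathcal N(0,\Omega_{j-1})$ uniformly over such matrices. A round therefore has probability bounded below independently of $p$.

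We now bound the discarded vectors $d_j$, with constants that do not depend on $K$ or $K'$. The range of $P_0$ contains a unit vector $y$ with $|V^Ty|^2\le K/p$. Testing $T_1$ on it gives $\mu_1\le CK/p$. With (2) for the later steps, we get $\gamma^{-j}\mu_j\le CK/p$ for all $1\le j\le\ell+1$.

Fix such a $j$, and put $y_j=u_j$ and $y_{i-1}=P_{i-1}y_i$ for $i\le j$. Unrolling the update gives
$$\mu_j=\gamma^jy_0^TS_0y_0+\sum_{i=1}^j\gamma^{j-i}(s_i^TV^Ty_i)^2,\qquad V^Ty_i=V^Ty_{i-1}+(b_i^Ty_i)c_i .$$
The first identity and calmness at time $0$ bound both $|V^Ty_0|$ and $|s_1^TV^Ty_1|$ by $C\sqrt{K/p}$. Since $|s_1^Tc_1|\ge|c_1|/2$, the second identity then bounds $|(b_1^Ty_1)c_1|$ by $C\sqrt{K/p}$. The later $c_i$ have total length at most $1/\sqrt p$. Hence $|d_j|=|V^Ty_j|\le C\sqrt{K/p}$.

It follows from (1) that
$$pW_{\ell+1}\succeq pW_0+K'aa^T-\Delta I,\qquad \Delta=3\sqrt{K'}+CK(\ell+1).$$
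Repeat the round as long as $\lambda_{\min}(pW)\le K$. By induction, after $i\le r$ rounds, $pW$ has $i$ eigenvalues that are at least $K'-i\Delta$. Choose $K'$ with $K'-r\Delta>K$. Then at most $r$ rounds are needed. Q.E.D.

**Theorem 3:** Fix $r$, $\gamma$ and eigenvalues satisfying (12). Let $N\to\infty$, with initial states such that $V^TP_0V\to0$ and $\operatorname{tr}S_0$ is bounded. Then for every $t_0>0$ and every $k$,
$$\max_{n\le t_0p}\Big|\epsilon^k(n)-\bar\lambda e^{-\rho n/p}-(\lambda_k-\bar\lambda)e^{-\rho'n/p}\Big|\to0\quad\text{in probability}. \tag{13}$$
In particular, $\epsilon(n)$ follows the curve $\epsilon(0)e^{-\rho n/p}$.

**Proof:** Replacing $d_n$ by $c_n-(c_n^Ts_n)w_n$ in (1) gives the increment $-U_n$, where
$$U_n=(c_n^Ts_n)(c_nw_n^T+w_nc_n^T)-(c_n^Ts_n)^2w_nw_n^T .$$
Its conditional mean is $\mathcal H_{n-1}(\Omega_{n-1})/p$, where
$$\mathcal H_{n-1}(\Omega)=\mathbb E\big[\Omega s_nw_n^T+w_ns_n^T\Omega-(s_n^T\Omega s_n)w_nw_n^T\mid\Gamma_{n-1}\big]. \tag{14}$$
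The stationary mean $\mathcal H$ of this operator commutes with orthogonal conjugation. So $\mathcal H(e_1e_1^T)$ is a combination of $e_1e_1^T$ and $I$. Its trace is $\rho$ and its $(2,2)$ entry is $-\kappa$. Therefore
$$\mathcal H(\Omega)=\rho'\Omega-\kappa(\operatorname{tr}\Omega)I ,$$
and the curves in (13) are the diagonal entries of $e^{-t\mathcal H}\Lambda$.

Put $W^*(t)=\Lambda-e^{-t\mathcal H}\Lambda$. This matrix is diagonal and satisfies $\dot W^*\succeq(\rho'\lambda_r-\kappa\operatorname{tr}\Lambda)I-\rho'W^*$. By (12), it is at least a positive multiple of $tI$ on $[0,t_0]$.

*Leaving the singular region.* Fix $\delta>0$. By (5) and $\mathbb E|c_n|^2\le\operatorname{tr}\Lambda/p$, we have $\mathbb EZ_n=O(\gamma^{n/2}+p^{-1/2})$. Choose $B$ so that, for large $p$, each time in $[\sqrt p/2,\sqrt p]$ is calm with probability at least $1-\delta$. Then at least half of these times are calm with probability at least $1-2\delta$. Also $W_n\preceq W_0+\sum_{i\le n}c_ic_i^T$, so $\max_{n\le2\sqrt p}\|W_n\|\to0$ in probability.

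Apply Lemma 3 at successive calm times that are more than $\ell_0$ apart. The number of attempts tends to infinity. For any fixed $K$ and large $p$, with probability at least $1-3\delta$, we thus reach a calm stopping time $n_0\le2\sqrt p$ with $pW_{n_0}\succeq KI$ and $\|W_{n_0}\|=o(1)$. Relabel it as $0$. Since $e^{-t\mathcal H}W_0\succeq e^{-\rho't}W_0$, there is $a_0>0$, independent of $K$, with
$$\Lambda-e^{-n\mathcal H/p}\Omega_0=W^*(n/p)+e^{-n\mathcal H/p}W_0\succeq2a_0\frac{K+n}pI,\qquad n\le t_0p. \tag{15}$$

*Averaging.* Let $X_n=G_n+\sqrt p\,(|c_n|+Z_{n-1})$. By (4) and (5), every moment of $X_n$ is bounded uniformly in $n$, $p$ and the calm initial state. Fix $\eta>0$. If $K$ is large, then with probability at least $1-\delta$ the following hold for all $n\le t_0p$:
$$X_n\le(K+n)^{1/100},\qquad \sum_{i\le t_0p}X_i^8\le C_2p,$$
$$\Big\|\sum_{i\le n}\big(pU_i-\mathcal H_{i-1}(\Omega_{i-1})\big)\Big\|\le\eta(K+n),\qquad \Big\|\sum_{i<n}(\mathcal H_i-\mathcal H)\Big\|\le\eta(K+n).$$
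The first two follow from Markov's inequality and a union bound. The third follows from Doob's inequality on dyadic ranges of $K+n$. The fourth follows from the ergodic theorem and (4). The constant $C_2$, like $C_3$ below, does not depend on $\eta$ or $K$.

We prove by induction that $pW_n\succeq a_0(K+n)I$. Suppose this holds before time $n$. For $i\le n$ we then have $\zeta_i=O(X_i/\sqrt{K+i})$, so Lemma 1 applies when $K$ is large. It gives
$$p\|\Omega_i-\Omega_{i-1}+U_i\|=O\big(X_i^{15}/\sqrt{K+i}\big)\le\eta,\qquad p\|\Omega_i-\Omega_{i-1}\|\le CX_i^8 .$$
The total variation of $\Omega_i$ up to time $n$ is thus at most $CC_2$. Summation by parts shows that $\sum_{i<n}(\mathcal H_i-\mathcal H)(\Omega_i)=O(\eta(K+n))$. Hence
$$\Omega_n=\Omega_0-\frac1p\sum_{i<n}\mathcal H(\Omega_i)+O\Big(\eta\frac{K+n}p\Big),$$
and the same holds at earlier times. For large $p$, the discrete Gronwall inequality gives
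$$\|\Omega_n-e^{-n\mathcal H/p}\Omega_0\|\le C_3\eta(K+n)/p. \tag{16}$$
If $C_3\eta\le a_0$, then (15) and (16) complete the induction.

So (16) holds for all $n\le t_0p$. Since $n_0/p\to0$, $\Omega_{n_0}\to\Lambda$, and $\eta$ and $\delta$ are arbitrary, (13) follows. Q.E.D.

Condition (12) is sharp for this formula, apart from the case of equality. If the opposite strict inequality holds, the curve for $k=r$ initially rises above $\lambda_r$, which $\epsilon^r(n)$ cannot do.

## 6 Faster Convergence by Codebook Search

Algorithm AKLT2 of [1] tries $M$ search directions and keeps the one that maximizes $\operatorname{tr}S_n$. Its benefit was shown there by simulation. We assume that the $M$ Gaussian candidates are drawn afresh for each frame from randomness shared by sender and receiver.

The spectrum of $T_n$ depends on the candidate only through $z=b_n^Tx_n$. The sum of its top $r$ eigenvalues is an even function of $z$. It is also convex, being a maximum of convex quadratics. So a candidate with the largest $|z|$ is optimal, and we break ties in its favor. Define
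$$\sigma_M=\mathbb E\max_{j\le M}(e_1^T\beta^{(j)})^2,\qquad m_M=\mathbb E\max_{j\le M}g_j^2 ,$$
where the $\beta^{(j)}$ are independent and uniform on the sphere of $\mathbb R^p$, and the $g_j$ are independent standard normal variables. Then $p\sigma_M\to m_M$ as $p\to\infty$, and $m_M\sim2\log M$ as $M\to\infty$.

**Theorem 4:** Fix $M$ and use a fresh codebook for each frame.

(a) If $h>0$, then for any $N\ge r+2$, any positive eigenvalues and any initial state with $\epsilon(0)>0$, almost surely $\limsup\frac1n\log\epsilon(n)\le-\sigma_Mh$.

(b) Under the hypotheses of Theorem 3, (13) holds with $\rho$ and $\rho'$ replaced by $m_M\rho$ and $m_M\rho'$.

**Proof:** Given the past and $s_n$, the law of the selected $\beta_n$ is invariant under orthogonal maps that fix $y=E_{n-1}s_n$. The conditional mean of $(\beta_n^Ty)\beta_n$ is therefore $\sigma_My$. So those of $(c_n^Ts_n)c_n$ and $(c_n^Ts_n)^2$ are $\sigma_M\Omega_{n-1}s_n$ and $\sigma_Ms_n^T\Omega_{n-1}s_n$. The drift formulas for $\xi_n$ and $U_n$ thus hold with $\sigma_M$ in place of $1/p$. Lemma 1 is deterministic and is unaffected.

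(a) Define $\xi_n=|\mathcal A_nE_{n-1}|^2/|E_{n-1}|^2-1$ along the true trajectory. Its conditional mean is at most $-\sigma_M\lambda_{\min}(H(\Gamma_{n-1}))$, and $|\xi_n|\le CG_n^6$. Fix $0<\delta<\sigma_Mh$. By the ergodic theorem, (4) and Doob's inequality, there is a constant $K$ such that, from any state with $\Gamma_0\in\mathcal K_{B_0}$, with probability at least $1/2$,
$$\sum_{i\le n}\xi_i\le K-(\sigma_Mh-\delta)n\quad\text{and}\quad G_n\le Kn\qquad\text{for all }n .$$
Whenever (6) applies, $\log(\epsilon(n)/\epsilon(n-1))\le\xi_n+CG_n^{12}\zeta_n$.

Suppose $|E_0|+Z_0\le\theta$ and $\epsilon(i)\le\epsilon(0)e^{K+1-(\sigma_Mh-\delta)i}$ for $i<n$. For small $\theta$, (5) gives $\zeta_i=O(\theta e^{-gi})$ for $i\le n$, with some $g>0$. So (6) applies at each of these steps and the error terms sum to at most $1$. The bound then holds at time $n$.

This replaces Step 1 in the proof of Theorem 1. Step 2 is unchanged, because the selected candidate is at least as well aligned with $E_{n-1}s_n$ as the first candidate.

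(b) The selected $|c_n|^2$ is at most the sum of the corresponding quantities for all candidates, so the moment bounds persist. Lemma 3 holds if we require all $M$ candidates to lie in each prescribed ball. The proof of Theorem 3 now applies with $p\sigma_M\mathcal H$ in place of $\mathcal H$. Q.E.D.

## 7 Summary and Discussion

For independent, unquantized Gaussian frames of rank $r\le N-2$, the blind tracker converges globally when $\chi>0$, at the exact rate $\chi$, whatever the eigenvalue spread. When $r(1-\gamma)$ is small, this rate is about $2(1-\gamma)/(N-r)$, in place of the $1/(N-r)$ predicted in [1]. For large $N$ and then large $r$, the best choice of the form $\gamma=e^{-\tau/r}$ has $\tau\approx0.79$, and convergence is lost for $\tau>2$. Under condition (12), the large-$N$ transient is explicit, and a fresh codebook speeds it up by the factor $m_M$.

These results concern the span of the basis, which determines the reconstruction error. They do not cover the boundary case $\chi=0$, the length of the transient when (12) fails, a fixed codebook, or frames that are noisy, dependent or quantized.
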